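# Linear aggregation of kernel density estimators over all bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an estimator can mimic the best linear combination of kernel density estimators with all bandwidths $h>0$, in mean integrated squared error and uniformly over the densities on $\mathbb R^d$ bounded by $L$. We consider kernels whose Fourier transform is a bounded real function of a norm. The answer depends only on the unit ball of this norm. If $d\ge2$ and the ball has a smooth, positively curved boundary, as for the Gaussian and Pinsker kernels, the optimal remainder is of order $Ln^{-(d-1)/(d+1)}$ and an explicit estimator attains it. If the ball has a flat face, as when $d=1$ or for the product Cauchy and sinc kernels, the remainder does not tend to zero, whatever the leading constant. For an arbitrary norm, we give a necessary and sufficient condition for the remainder to tend to zero, in terms of the volumes of the caps of the ball.

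*Short title:* Aggregation over all bandwidths.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $p$ in the class $\mathcal P_0$ of probability densities on $\mathbb R^d$ bounded by $L$. The risk of an estimator $\hat p$ is $R_n(\hat p,p)=E\|\hat p-p\|^2$, where $\|\cdot\|$ is the norm of $L_2(\mathbb R^d)$. For a kernel $K$, put
$$
\hat p_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad h>0 .
$$

Rigollet and Tsybakov (2007) showed that mimicking the best linear combination of $M$ fixed functions costs $LM/n$, and that this order is optimal for $M=O(n)$. They then split the sample and aggregated about $(\log n)^2$ kernel estimators. Under a monotonicity condition on the Fourier transform of $K$, their aggregate has risk at most
$$
\big(1+O(1/\log n)\big)\inf_{h>0}R_n(\hat p_{n,h},p)+O\big((\log n)^3/n\big).\tag{1.1}
$$

This paper determines how far linear aggregation of bandwidths can be taken. We remove the grid and the restriction on $M$, and define the *linear oracle risk*
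$$
R_n^*(p)=\inf\Big\{R_n\Big(\sum_{j=1}^M\lambda_j\hat p_{n,h_j},\,p\Big):\ M\ge1,\ \lambda_j\in\mathbb R,\ h_j>0\Big\}.
$$

**Problem.** For $\varepsilon\ge0$, find the smallest remainder in an oracle inequality with leading constant $1+\varepsilon$, namely
$$
\Delta_n(\varepsilon)=\inf_{T_n}\sup_{p\in\mathcal P_0}\big[R_n(T_n,p)-(1+\varepsilon)R_n^*(p)\big],
$$
where the infimum is over all estimators.

We have $0\le\Delta_n(\varepsilon)\le L$, and rescaling the observations shows that $\Delta_n(\varepsilon)/L$ does not depend on $L$. Write $\mathcal F[f](t)=\int e^{it\cdot x}f(x)\,dx$. The following assumption is in force throughout.

**Assumption (K).** The kernel $K\in L_2(\mathbb R^d)$ is nonzero and $\mathcal F[K](t)=k(|t|_B)$, where $k$ is real and bounded and $|\cdot|_B$ is a norm with unit ball $B$.

For radial kernels, $B$ is the Euclidean ball. We call $B$ *curved* if $d\ge2$ and $\partial B$ is a $C^\infty$ hypersurface with positive Gaussian curvature.

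Since $M$ is unrestricted, the rate $LM/n$ suggests that $\Delta_n(0)$ is of order $L$. This is true for $d=1$. For curved $B$, however, we prove that for small $\varepsilon\ge0$ and large $n$,
$$
\Delta_n(\varepsilon)\asymp\frac Ln\min\big\{\varepsilon^{-2/(d-1)},\ n^{2/(d+1)}\big\}.\tag{1.2}
$$
Thus the whole continuum of bandwidths costs as much as $n^{2/(d+1)}$ fixed functions. The estimator is explicit, uses no sample splitting and does not depend on $L$. No smoothness or tail condition is imposed on $p$.

For a general norm, the problem is governed by the *caps* of $B$. A cap of depth $\delta$ is a set $\{t\in B: e\cdot t\ge1-\delta\}$, where $\max_{t\in B}e\cdot t=1$. Define
$$
\omega(\delta)=\max_{\text{caps }\mathcal C\text{ of depth }\delta}\frac{\operatorname{vol}(\mathcal C)}{\delta\operatorname{vol}(B)},\qquad
\omega^*=\limsup_{\delta\to0}\,\omega(\delta)\log\frac1\delta .
$$
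We prove that
$$
\Delta_n(0)\to0\iff\omega^*=0,\qquad\quad
\Delta_n(\varepsilon)\to0\text{ for some }\varepsilon<\infty\iff\omega^*<\infty .\tag{1.3}
$$

Earlier oracle inequalities for kernel estimators concern more restricted benchmarks. Selection of a bandwidth or a kernel is treated by Goldenshluger and Lepski (2011), Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017). Chernova, Lavancier and Rochet (2018) combine finitely many bandwidths, and Peng (2026) finds optimal rates for finite families of affine estimators in regression. The closest results are those of Dalelane (2005), Rigollet (2006) and Efromovich (2008), who mimic monotone or blockwise constant Fourier multipliers for $d=1$.

The risk $R_n^*(p)$ is that of the best multiplier depending only on $|t|_B$, with no monotonicity or block structure. It is therefore an isotropic version of the optimal kernel risk of Watson and Leadbetter (1963). Bernacchia and Pigolotti (2011) proposed a data-driven imitation of that kernel and proved its consistency. We know of no earlier result of the form (1.2) or (1.3).

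Our estimator is the penalized blockwise Stein rule of Cavalier and Tsybakov (2001), applied to blocks of zero thickness, the spheres $\{|t|_B=r\}$. Block shrinkage over the eigenspaces of a compact manifold is studied by Klopp and Noskov (2026). On $\mathbb R^d$ the spectrum is continuous and the noise on a sphere can be strongly correlated. We control it by the Stein–Tomas restriction theorem and by the geometry of caps.

The lower bounds compare a Bayes risk with the risk of an oracle that knows a hidden parameter, as in the theory of empirical Bayes regret (Polyanskiy and Wu, 2021). The negative result for $d=1$ parallels the fact that ideal coordinatewise shrinkage cannot be mimicked within a constant factor in the Gaussian sequence model (Donoho and Johnstone, 1994).

Section 2 identifies the oracle and defines the estimator. Section 3 contains the oracle inequalities and Section 4 the lower bounds. Section 5 treats particular kernels. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $B$ and may change from line to line.

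## 2. The linear oracle and a Stein aggregate

Let $\varphi=\mathcal F[p]$ and $\varphi_n(t)=n^{-1}\sum_l e^{it\cdot X_l}$. Let $\sigma$ be the distribution of $T/|T|_B$, where $T$ is uniform on $B$. Integration in polar coordinates reads
$$
(2\pi)^{-d}\int_{\mathbb R^d} g(t)\,dt=\int_0^\infty\!\!\int g(rt)\,\sigma(dt)\,\mu(dr),\qquad \mu(dr)=(2\pi)^{-d}d\operatorname{vol}(B)\,r^{d-1}dr .
$$
Put $a(r)=\int|\varphi(rt)|^2\sigma(dt)$. Then $0\le a\le1$ and $\int a\,d\mu=\|p\|^2\le L$.

For real $w\in L_2(\mu)$, let $\hat p_w$ be the estimator with Fourier transform $w(|t|_B)\varphi_n(t)$. By Plancherel's theorem,
$$
R_n(\hat p_w,p)=\int\Big[(1-w)^2a+\frac{w^2(1-a)}n\Big]d\mu .\tag{2.1}
$$

**Lemma 2.1.** *For every $p\in\mathcal P_0$,*
$$
R_n^*(p)=\min_{w\in L_2(\mu)}R_n(\hat p_w,p)=\int\frac{a(1-a)}{1+(n-1)a}\,d\mu .
$$

*Proof.* Pointwise minimization in (2.1) gives the second equality. The functional (2.1) is continuous on $L_2(\mu)$, so it remains to show that the functions $k(h\,\cdot)$, $h>0$, span a dense subspace of $L_2(\mu)$.

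After the substitution $r=e^s$, this means that the translates of $g(s)=e^{ds/2}k(e^s)$ span a dense subspace of $L_2(\mathbb R)$. By Wiener's theorem, it suffices that $\mathcal F[g]\ne0$ almost everywhere.

Since $k$ is bounded, $G(\zeta)=\int g(s)e^{i\zeta s}ds$ is analytic and not identically zero in the strip $0<\operatorname{Im}\zeta<d/2$. The contribution of $s<0$ is analytic across the real axis. The contribution of $s>0$ belongs to the Hardy space $H^2$ of the upper half-plane. Hence $G$ has nontangential limit $\mathcal F[g]$ almost everywhere on the real axis. By the Luzin–Privalov uniqueness theorem, this limit cannot vanish on a set of positive measure. ∎

Define the real even function $j(x)=\int e^{it\cdot x}\sigma(dt)$ and the statistic
$$
Q(r)=n\int|\varphi_n(rt)|^2\sigma(dt)=\frac1n\sum_{i,l=1}^nj\big(r(X_i-X_l)\big).
$$
For a threshold $\tau>0$, the *Stein aggregate* $\tilde p_\tau$ is given by
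$$
\mathcal F[\tilde p_\tau](t)=\hat w(|t|_B)\,\varphi_n(t),\qquad \hat w(r)=\Big(1-\frac{1+\tau}{Q(r)}\Big)_+ .\tag{2.2}
$$
We set $\tilde p_\tau=0$ if this function is not square integrable. Under the conditions of Theorems 3.1 and 3.2, their proofs show that this event has probability zero.

For a bounded symmetric function $J(x,y)$, write
$$
H_J(x,y)=J(x,y)-EJ(x,X_1)-EJ(X_1,y)+EJ(X_1,X_2),\qquad U(J)=\frac1n\sum_{i\ne l}H_J(X_i,X_l).
$$
Let $U_r$ denote $U(J)$ for $J(x,y)=j(r(x-y))$.

We regard the complex space $L_2(\sigma)$ as a real Hilbert space, with inner product $\langle g,g'\rangle=\operatorname{Re}\int g\overline{g'}\,d\sigma$ and norm $|\cdot|_\sigma$. Let $e_r(x)$ be the unit vector $t\mapsto e^{irt\cdot x}$, so that $\langle e_r(x),e_r(y)\rangle=j(r(x-y))$. Finally, set
$$
\lambda(r)=\sup_{|g|_\sigma=1}E\langle g,e_r(X_1)\rangle^2\le1 .
$$

**Lemma 2.2.** *For all $\tau>0$ and $p\in\mathcal P_0$,*
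$$
R_n(\tilde p_\tau,p)\le(1+5\tau)\Big(R_n^*(p)+\frac Ln\Big)+\frac1n\Big[160L+\int(64\lambda-\tau)_+\,d\mu+32\int E(|U_r|-\tau)_+^2\,\mu(dr)\Big].\tag{2.3}
$$

*Proof.* Fix $r$ and put
$$
y=\sqrt n\,\varphi_n(r\,\cdot),\quad \vartheta=Ey,\quad \xi=y-\vartheta,\quad s=|\vartheta|_\sigma^2=na,\quad W=\langle\vartheta,\xi\rangle,\quad Z=|\xi|_\sigma^2-1 .
$$
Then $Q=1+s+2W+Z$, $EW=0$ and $EW^2\le\lambda s$. Define also
$$
\ell(w)=|wy-\vartheta|_\sigma^2,\qquad w_0=\frac s{1+s},\qquad D=(|Z|-\tau)_++2|W| .
$$
We claim that
$$
\ell(\hat w)\le\ell(w_0)+4\tau w_0+\frac{8D^2}{1+s}.\tag{2.4}
$$

The number $\hat w$ minimizes $\Gamma(w)=(1-w)^2Q+2(1+\tau)w$ over $w\ge0$. With $b=\hat w-w_0\in[-w_0,1]$, this gives $\Gamma(\hat w)\le\Gamma(w_0)-Qb^2$. The difference $\ell(w)-\Gamma(w)-2w(Z+W-\tau)$ does not depend on $w$. Treating the two signs of $b$ separately, we obtain
$$
\ell(\hat w)-\ell(w_0)\le2b(Z+W-\tau)-Qb^2\le4\tau w_0+2|b|D-Qb^2 .
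$$
There are three cases.

- If $Q\ge(1+s)/4$, then $2|b|D-Qb^2\le D^2/Q\le4D^2/(1+s)$.
- If $Q<(1+s)/4$ and $1+s\ge2\tau$, then $D\ge|Q-1-s|-\tau\ge(1+s)/4$. Hence $2|b|D\le8D^2/(1+s)$.
- If $Q<(1+s)/4$ and $1+s<2\tau$, then $\hat w=0$ and $\ell(\hat w)=s\le2\tau w_0$.

This proves (2.4). Since $E\ell(w_0)\le w_0$, it follows that
$$
E\ell(\hat w)\le(1+4\tau+64\lambda)w_0+16E(|Z|-\tau)_+^2 .
$$

Separating the diagonal terms of $|\xi|_\sigma^2$ gives $Z=U_r-a-2W/n$. Moreover, $E(a+2W/n)^2\le a^2+4a/n\le5a$. As $w_0\le1$, we get
$$
E\ell(\hat w)\le(1+5\tau)w_0+(64\lambda-\tau)_++32E(|U_r|-\tau)_+^2+160a .
$$
Divide by $n$ and integrate with respect to $\mu$. The result follows from Lemma 2.1 and the inequality
$$
\frac{w_0}n=\frac a{1+na}\le\frac{a(1-a)}{1+(n-1)a}+\frac an .\qquad∎
$$

## 3. Oracle inequalities

In this section $d\ge2$, and
$$
\gamma=\frac{d-1}{d+1},\qquad\alpha=\frac{d-1}d,\qquad\nu=1-\frac1{6(d+1)} .
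$$
We use the variable $z=r^d/L$, in which $\mu(dr)=(2\pi)^{-d}\operatorname{vol}(B)L\,dz$.

We need two known inequalities for degenerate $U$-statistics. With an absolute constant $C_0$,
$$
EU(J)^6\le C_0\Big[\sup_x\big(EH_J^2(x,X_1)\big)^3+n^{-4}EH_J^6(X_1,X_2)\Big],\tag{3.1}
$$
$$
P(|U(J)|>t)\le C_0\exp\Big(-\frac t{C_0\|J\|_\infty}\Big),\qquad t>0 .\tag{3.2}
$$
The first follows from the Rosenthal inequality for $U$-statistics; see Giné, Latała and Zinn (2000). The second is in Proposition 2.3 of Arcones and Giné (1993).

**Lemma 3.1.** *Let $J_z$, $z>0$, be a measurable family of symmetric functions with $|J_z|\le1$. Assume that for some $A\ge1$ and all $z\ge1$, $x\in\mathbb R^d$ and $0<t\le1$,*
$$
EJ_z^2(x,X_1)\le Az^{-\alpha},\qquad P(|J_z(x,X_1)|>t)\le At^{-4}z^{-\nu}.\tag{3.3}
$$
*Then, for $4n^{-\gamma}\le\tau\le1$,*
$$
\int_0^\infty E(|U(J_z)|-\tau)_+^2\,dz\le C(A,d)\,\tau^{-2/(d-1)} .
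$$

*Proof.* Constants in this proof depend on $A$ and $d$. Write $U=U(J_z)$ and $H=H_{J_z}$. We have $|H|\le4$. For $z\ge1$, (3.3) gives $\sup_xEH^2(x,X_1)\le Cz^{-\alpha}$ and $EH^6\le4^6EJ_z^6\le Cz^{-\nu}$. We split the integral at $z_1=\tau^{-2/\alpha}$ and $z_2=(9A)^2n^{44}$.

Since $EU^2\le2EH^2\le C\min(1,z^{-\alpha})$, the interval $(0,z_1]$ contributes at most $Cz_1^{1-\alpha}=C\tau^{-2/(d-1)}$.

On $[z_1,z_2]$ we use $(|U|-\tau)_+^2\le\tau^{-4}U^6$ and (3.1). The contribution is at most
$$
C\tau^{-4}z_1^{1-3\alpha}+C(n\tau)^{-4}z_2^{1-\nu}.
$$
The first term equals $C\tau^{-2/(d-1)}$. The second is bounded, because $n\tau\ge n^{2/(d+1)}$ and $44(1-\nu)<8/(d+1)$.

Now let $z\ge z_2$. Then $|H-J_z|\le3\sqrt A\,z^{-1/4}\le n^{-2}$. Call a pair $\{i,l\}$ *close* if $|J_z(X_i,X_l)|>n^{-2}$. If at most one pair is close, then $|U|\le4/n\le\tau$.

Two given distinct pairs are both close with probability at most $(An^8z^{-\nu})^2$. This follows from (3.3) by conditioning on their common observation, if there is one. Since $|U|\le4n$, we obtain
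$$
E(|U|-\tau)_+^2\le Cn^{22}z^{-2\nu}\le Cn^{22}z^{-3/2}.
$$
The integral of this bound over $[z_2,\infty)$ is at most $C$. ∎

For curved $B$, the measure $\sigma$ has a smooth positive density with respect to surface measure. The stationary phase estimate and the Stein–Tomas theorem (Stein, 1993, Chapters VIII and IX) then state that
$$
|j(x)|\le C|x|^{-(d-1)/2},\qquad
\Big(\int_{\mathbb R^d}\Big|\int g(t)e^{it\cdot x}\sigma(dt)\Big|^{2/\gamma}dx\Big)^{\gamma}\le C|g|_\sigma^2 .\tag{3.4}
$$

**Theorem 3.1.** *Let $B$ be curved. For $4n^{-\gamma}\le\tau\le1$ and every $p\in\mathcal P_0$,*
$$
R_n(\tilde p_\tau,p)\le(1+5\tau)R_n^*(p)+C\,\tau^{-2/(d-1)}\frac Ln .\tag{3.5}
$$
*In particular, if $\tau=4n^{-\gamma}\le1$, then*
$$
R_n(\tilde p_\tau,p)\le R_n^*(p)+CL\,n^{-(d-1)/(d+1)} .\tag{3.6}
$$

*Proof.* We bound the two integrals in (2.3). For $|g|_\sigma=1$, Jensen's inequality and (3.4) give
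$$
E\langle g,e_r(X_1)\rangle^2\le\Big(L\int|\langle g,e_r(x)\rangle|^{2/\gamma}dx\Big)^\gamma\le C(Lr^{-d})^\gamma .
$$
Thus $\lambda\le Cz^{-\gamma}$, and
$$
\int(64\lambda-\tau)_+\,d\mu\le CL\tau^{1-1/\gamma}=CL\tau^{-2/(d-1)} .
$$

Let $J_z(x,y)=j(r(x-y))$. The first inequality in (3.4) yields
$$
P(|J_z(x,X_1)|>t)\le Lr^{-d}\operatorname{vol}\{|j|>t\}\le Ct^{-2/\alpha}z^{-1}.
$$
As $2/\alpha\le4$, this implies the second condition in (3.3). It also implies the first:
$$
EJ_z^2(x,X_1)\le z^{-\alpha}+Cz^{-1}\int_{z^{-\alpha/2}}^\infty t^{1-2/\alpha}dt\le Cz^{-\alpha}.
$$
Lemmas 2.2 and 3.1 now give (3.5). Inequality (3.6) follows because $R_n^*(p)\le L$. ∎

For a general norm, (3.4) is not available. We replace it by a bound in terms of caps. Bounds of this kind are classical for smooth surfaces of finite type (Bruna, Nagel and Wainger, 1988). The following cruder version needs no regularity.

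**Lemma 3.2.** *For every norm, $\displaystyle\limsup_{|x|\to\infty}|j(x)|\log|x|\le4d\,\omega^*$.*

*Proof.* Write $x=Re$, where $R>0$ and $\max_{t\in B}e\cdot t=1$. Let $V$ be the density of $e\cdot T$, where $T$ is uniform on $B$, and take it continuous on $[-1,1]$. It is even, and $V^{1/(d-1)}$ is concave on $[-1,1]$ by Brunn's theorem. Hence $V$ is nonincreasing on $[0,1]$, and $\int_{1-\delta}^1V\ge\delta V(1-\delta)/d$ for $0<\delta\le1$. In particular,
$$
V(0)\le d/2,\qquad V(1-\delta)\le d\,\omega(\delta).
$$

Polar coordinates give
$$
R^d\int_{-1}^1V(s)\cos(Rs)\,ds=d\int_0^Rj(ue)u^{d-1}du .
$$
Differentiating in $R$ and integrating by parts in $s$, we find
$$
j(Re)=\frac2d\Big[V(1)\cos R+\int_0^1\big((d-1)V(s)-sV'(s)\big)\cos(Rs)\,ds\Big].
$$
The boundary term and the integral over $[1-\delta,1]$ together contribute at most $2V(1-\delta)$ in absolute value.

On $[0,1-\delta]$, the derivative of $V^{1/(d-1)}$ is monotone and bounded by $C/\delta$. So $(d-1)V-sV'$ has supremum and total variation at most $C/\delta$ on this interval. One more integration by parts gives
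$$
|j(Re)|\le2d\,\omega(\delta)+\frac C{\delta R}.
$$
Take $\delta=R^{-1/2}$ and note that $R\asymp|x|$. ∎

**Theorem 3.2.** *There is a constant $c_0=c_0(d)$ with the following property. Let $\omega^*<\infty$ and $\tau>c_0\omega^*$. Then for $n\ge n_0(\tau,d)$ and every $p\in\mathcal P_0$,*
$$
R_n(\tilde p_\tau,p)\le(1+5\tau)R_n^*(p)+C(\tau,B)\frac Ln .
$$

*Proof.* Write $j(r(x-y))=J_z'(x,y)+J_z''(x,y)$, where $J_z'$ is the restriction to the set $\{r|x-y|\le z^{(1-\nu)/d}\}$.

We have $P(J_z'(x,X_1)\ne0)\le Cz^{-\nu}$. Since $\nu\ge\alpha$, the family $J_z'$ satisfies (3.3). Lemma 3.1, applied with the threshold $\min(1,\tau/2)$, shows that for $n\ge n_0(\tau,d)$,
$$
\int_0^\infty E(|U(J_z')|-\tau/2)_+^2\,dz\le C(\tau).
$$

Next, $\|J_z''\|_\infty\le\psi(z)$, where $\psi(z)=\sup\{|j(x)|:|x|>z^{(1-\nu)/d}\}\le1$. By Lemma 3.2,
$$
\limsup_{z\to\infty}\psi(z)\log z\le24d^2(d+1)\,\omega^* .
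$$
Integrating (3.2) gives
$$
E(|U(J_z'')|-\tau/2)_+^2\le C\exp\Big(-\frac\tau{2C_0\psi(z)}\Big).
$$
Take $c_0=96C_0d^2(d+1)$. The right-hand side is then bounded, and it is at most $Cz^{-2}$ for $z\ge z_0(\tau,B)$. Since $U_r=U(J_z')+U(J_z'')$, the last integral in (2.3) is at most $C(\tau,B)L$.

Finally, $\lambda$ is the operator norm of $E[e_r(X_1)\otimes e_r(X_1)]$. Bounding it by the Hilbert–Schmidt norm gives
$$
\lambda^2\le Ej^2(r(X_1-X_2))\le\psi^2(z)+Cz^{-\nu}.
$$
Hence $(64\lambda-\tau)_+$ vanishes for $z\ge z_0'(\tau,B)$, and the other integral in (2.3) is also at most $C(\tau,B)L$. ∎

## 4. Lower bounds and optimal aggregation

Both lower bounds use modulations of the Fejér density $f_0$, defined by
$$
\mathcal F[f_0](t)=\prod_{i=1}^d(1-2|t_i|)_+ .
$$
It satisfies $\|f_0\|_\infty=(4\pi)^{-d}$ and $\|f_0\|^2=\kappa$, where $\kappa=(6\pi)^{-d}$. Since $\Delta_n(\varepsilon)/L$ does not depend on $L$, we may choose $L$ freely in each proof. For any prior on $\mathcal P_0$,
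$$
\Delta_n(\varepsilon)\ge\text{Bayes risk}-(1+\varepsilon)\,ER_n^*(p).\tag{4.1}
$$

We first show that no norm admits a better rate than that of Theorem 3.1. The prior puts a weak signal on a small random fraction of many shells. The oracle knows which shells are active, whereas the observations reveal little about them.

**Theorem 4.1.** *Let $d\ge2$ and let $B$ be the unit ball of any norm. There are $c,\varepsilon_0>0$ and $n_0$, depending only on $B$, such that for $0\le\varepsilon\le\varepsilon_0$ and $n\ge n_0$,*
$$
\Delta_n(\varepsilon)\ge c\,\frac Ln\min\big\{\varepsilon^{-2/(d-1)},\ n^{2/(d+1)}\big\}.
$$

*Proof.* Take $L=2(4\pi)^{-d}$. Multiplying the norm by a constant does not change the problem, so we assume that $|t|_B\le1/3$ on $[-1,1]^d$.

**The densities.** For a large integer $M$, define the shells
$$
S_i=\{t:M+i-1<|t|_B\le M+i\},\qquad i=1,\dots,M .
$$
A cube $m+[-\frac12,\frac12]^d$, $m\in\mathbb Z^d$, lies in $S_i$ if it meets the middle third of that shell. The part of the middle third where $t_1\ge1$ has volume at least $c'M^{d-1}$, with $c'=c'(B)>0$. Hence $S_i$ contains $N=\lceil c'M^{d-1}\rceil$ such cubes with $m_1\ge1$. Let $I_i$ be the set of their centres.

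We identify a real vector $u=(u_m)$, indexed by $\bigcup_iI_i$, with the function
$$
u(x)=\sqrt2\sum_mu_m\cos(m\cdot x).
$$
We write $|u|$ and $u\cdot u'$ for the Euclidean norm and scalar product of the coefficients. Both $\mathcal F[f_0]$ and $\mathcal F[f_0^2]$ vanish on $\mathbb Z^d\setminus\{0\}$. Therefore
$$
\int f_0u=0,\qquad\int f_0uu'=u\cdot u',\qquad\|f_0u\|^2=\kappa|u|^2 .\tag{4.2}
$$
Consequently $p_u=f_0(1+u)$ belongs to $\mathcal P_0$ for every $u$ in the symmetric convex set $\mathcal A=\{u:\|u\|_\infty\le1\}$.

Each $u$ is a trigonometric polynomial of degree at most $CM$. By Bernstein's inequality for derivatives, there is a set $\mathcal G$ of at most $CM^d$ points such that $\|u\|_\infty\le2\max_{x\in\mathcal G}|u(x)|$ for all $u$. Fix $A=A(B)\ge1$ such that $\operatorname{card}\mathcal G\le AMN$ and $\operatorname{vol}(S_i)\le AN$. Set
$$
\rho=\frac\kappa{2^{13}A},\qquad v=\frac1{4n\sqrt N},
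$$
and assume that
$$
2MNv=\frac{M\sqrt N}{2n}\le\frac\rho{32A}.\tag{4.3}
$$

**The prior.** Let $\beta_1,\dots,\beta_M$ be independent Bernoulli variables with mean $\rho$. Given $\beta$, let $g$ have independent coordinates $g_m\sim\mathcal N(0,\beta_iv)$ for $m\in I_i$. Given $\beta$, let $u$ have the law of $g$ conditioned on $g\in\mathcal A$.

Anderson's (1955) inequality says that a translation does not increase the centred Gaussian measure of a symmetric convex set. Exponential tilting translates $g$. Thus, for every fixed vector $b$,
$$
E[e^{b\cdot u}\mid\beta]\le E[e^{b\cdot g}\mid\beta].\tag{4.4}
$$
In particular $Eu_m^2\le v$ for every $m$.

Šidák's (1967) inequality says that $P(\max_l|Y_l|\le t)\ge\prod_lP(|Y_l|\le t)$ for every centred Gaussian vector $Y$. We have $\operatorname{Var}(g(x)\mid\beta)\le2MNv$. With Chebyshev's inequality and (4.3), this gives
$$
P(g\in\mathcal A\mid\beta)\ge(1-8MNv)^{AMN}\ge e^{-\rho MN/4}.
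$$
By Jensen's inequality,
$$
\exp\big(-E[|u|^2\mid\beta]/v\big)\le\frac{E[e^{-|g|^2/v}\mid\beta]}{P(g\in\mathcal A\mid\beta)}\le3^{-N\sum_i\beta_i/2}\,e^{\rho MN/4}.
$$
Taking logarithms and averaging over $\beta$, we obtain
$$
\rho MNv/4\le E|u|^2\le MNv .\tag{4.5}
$$

**The oracle risk.** Apply Lemma 2.1 to the multiplier $\mathbf 1_B+\theta\sum_i\beta_i\mathbf 1_{S_i}$, with $\theta=\kappa nv/(8A)\le1$. Using (4.2) and $(1-\theta)^2\le1-\theta$, we get
$$
R_n^*(p_u)\le(1-\theta)\kappa|u|^2+\frac1n\Big(\operatorname{vol}(B)+\theta^2AN\sum_i\beta_i\Big).
$$
The choices of $\theta$, $v$ and $\rho$ give
$$
\frac{\theta\kappa\rho MNv}4-\frac{\theta^2A\rho MN}n=\frac{\kappa^2\rho M}{2^{10}An}=\frac{8\kappa\rho^2M}n .
$$
Hence, by (4.5),
$$
ER_n^*(p_u)\le\kappa E|u|^2-\frac{8\kappa\rho^2M}n+\frac{\operatorname{vol}(B)}n .\tag{4.6}
$$

**The Bayes risk.** Extend the sample to size $2n$ and put $\bar u_i=E[u\mid X_1,\dots,X_i]$. By (4.2), the Bayes risk for $n$ observations is $\kappa(E|u|^2-E|\bar u_n|^2)$.

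Let $\mathcal K$ be the Kullback–Leibler divergence of the marginal law of $(X_1,\dots,X_{2n})$ from $f_0^{\otimes2n}$. Given the first $i$ observations, the next one has density $f_0(1+\bar u_i)$. We have $(1+x)\log(1+x)\ge x+x^2/4$ on $[-1,1]$, and $E|\bar u_i|^2$ is nondecreasing in $i$. The chain rule therefore yields
$$
\mathcal K\ge\frac14\sum_{i=0}^{2n-1}E|\bar u_i|^2\ge\frac n4E|\bar u_n|^2 .
$$

We bound $\mathcal K$ from above by the usual second moment method. Let primes denote independent copies. Jensen's inequality, (4.2) and two applications of (4.4) give
$$
e^{\mathcal K}\le E(1+u\cdot u')^{2n}\le Ee^{2n\,u\cdot u'}\le Ee^{2n\,g\cdot g'}=E\Big(1-\frac1{4N}\Big)^{-\frac N2\sum_i\beta_i\beta_i'}.
$$
The last expression is at most $E\,2^{\sum_i\beta_i\beta_i'}=(1+\rho^2)^M$. Consequently,
$$
\text{Bayes risk}\ge\kappa E|u|^2-\frac{4\kappa\rho^2M}n .\tag{4.7}
$$

**Choice of $M$.** For $\varepsilon\le1$, relations (4.1) and (4.5)–(4.7) imply
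$$
n\Delta_n(\varepsilon)\ge4\kappa\rho^2M-2\operatorname{vol}(B)-\varepsilon\kappa M\sqrt N/4 .
$$
Take $M=\lfloor c''\min\{\varepsilon^{-2/(d-1)},n^{2/(d+1)}\}\rfloor$. Since $N\le CM^{d-1}$, a small enough $c''=c''(B)$ ensures both (4.3) and $\varepsilon\sqrt N\le4\rho^2$.

Now choose $\varepsilon_0$ and $n_0$ so that $M$ is large enough for the construction and $2\operatorname{vol}(B)\le\kappa\rho^2M$. Then $n\Delta_n(\varepsilon)\ge2\kappa\rho^2M$. ∎

For a matching upper bound, use (3.5) with $\tau=\varepsilon/5$ when $\varepsilon\ge20n^{-\gamma}$, and use (3.6) otherwise. This proves (1.2).

**Corollary 4.1.** *Let $B$ be curved. There are $\varepsilon_0>0$ and $n_0$ such that for $0\le\varepsilon\le\varepsilon_0$ and $n\ge n_0$,*
$$
\Delta_n(\varepsilon)\asymp\frac Ln\min\big\{\varepsilon^{-2/(d-1)},\ n^{2/(d+1)}\big\},
$$
*with constants depending only on $B$. In particular, the optimal rate of linear aggregation over all bandwidths is $Ln^{-(d-1)/(d+1)}$, and the aggregate (2.2) attains it.*

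We now turn to the converse of Theorem 3.2. A large cap allows the spectrum of a long thin density to fill a substantial part of a shell. We modulate such a density at a frequency drawn from exponentially many values. The oracle can exploit this frequency, but $n$ observations cannot identify it.

**Theorem 4.2.** *Let $d\ge1$.*

1. *If $\omega^*>0$, then $\limsup_n\Delta_n(\varepsilon)>0$ for all sufficiently small $\varepsilon\ge0$.*
2. *If $\omega^*=\infty$, then $\limsup_n\Delta_n(\varepsilon)\ge c(d)L/(1+\varepsilon)$ for every $\varepsilon\ge0$.*
3. *If $d=1$, or if $B$ has a face of dimension $d-1$, then the bound in part 2 holds with $\liminf$ in place of $\limsup$.*

*Proof.* Fix integers $m\ge2$ and $1\le m_0<m$, and let $0<\delta\le m^{-n-5}$.

**The densities.** Let $\mathcal C=\{t\in B:e\cdot t\ge1-\delta\}$ be a cap attaining $\omega(\delta)$. By John's ellipsoid theorem, it contains a set $t_0+P$, where $P=T[-\frac12,\frac12]^d$ for an invertible matrix $T$, and $\operatorname{vol}(P)\ge c(d)\operatorname{vol}(\mathcal C)$.

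For $t\in P$, both $t_0+t$ and $t_0-t$ lie in $\mathcal C$, so $|e\cdot t|\le\delta/2$. The convex function $s\mapsto|t_0+st|_B-|t_0|_B$ vanishes at $0$ and is at most $\delta$ at $\pm1$. Its absolute value is therefore at most $\delta|s|$ on $[-1,1]$. By homogeneity,
$$
\big|\,|rt_0+t|_B-r|t_0|_B\,\big|\le\delta\qquad(r\ge1,\ t\in P).\tag{4.8}
$$

Let $f$ be the density with $\mathcal F[f](t)=\mathcal F[f_0](T^{-1}t)$. Then $\|f\|^2=\kappa\operatorname{vol}(P)$ and $\|f\|_\infty=(3/2)^d\|f\|^2$.

Put $\zeta=2\delta t_0$, so that $e\cdot\zeta>\delta$. The sets $P+i\zeta$, $i\in\mathbb Z$, are then disjoint. Moreover, $\mathcal F[f]$ and $\mathcal F[f^2]$ vanish at all nonzero integer multiples of $\zeta$.

Consider the Fejér polynomial
$$
G(y)=\sum_{|q|<m}(1-|q|/m)e^{iqy},\qquad0\le G\le m .
$$
With $M=\lceil1/(2\delta m_0)\rceil\ge m^{n+3}$, define
$$
p_l(x)=f(x)\,G(l\,\zeta\cdot x),\qquad l=M,\dots,2M-1 .
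$$
These are probability densities bounded by $L=m(3/2)^d\|f\|^2$. We give them the uniform prior. Set
$$
E_0=\sum_{|q|<m}\Big(1-\frac{|q|}m\Big)^2,\qquad E_1=\sum_{m_0\le|q|<m}\Big(1-\frac{|q|}m\Big)^2 .
$$
Then $2m/3\le E_0\le m$ and $\|p_l\|^2=E_0\|f\|^2$.

**The Bayes risk.** We have $\int p_lp_{l'}=\|f\|^2$ unless $ql=q'l'$ for some $1\le q,q'<m$. For each $l$ there are at most $m^2$ exceptional values of $l'$, and for these $\int p_lp_{l'}\le m\|f\|^2$. If $\pi_l$ denote the posterior probabilities, it follows that
$$
\Big\|\sum_l\pi_lp_l\Big\|^2\le\|f\|^2\big(1+m^3\max_l\pi_l\big).
$$
Furthermore, since $p_l\le mf$,
$$
E\max_l\pi_l=\frac1M\int\max_l\prod_{i=1}^np_l(x_i)\,dx_1\cdots dx_n\le\frac{m^n}M\le m^{-3}.
$$
The Bayes risk is thus at least $(E_0-2)\|f\|^2$.

**The oracle risk.** Fix $l$. For $m_0\le q<m$, the number $r_q=2\delta ql$ belongs to $[1,4m/m_0]$. Let $S$ be the union of the shells $\{t:|\,|t|_B-r_q|t_0|_B|\le\delta\}$ over these $q$. By (4.8), $S$ contains the sets $P\pm ql\zeta$. Hence
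$$
(2\pi)^{-d}\int_S|\mathcal F[p_l]|^2\ge E_1\|f\|^2 .
$$
Also, for a constant $c_1=c_1(d)$,
$$
\operatorname{vol}(S)\le2\delta dm\operatorname{vol}(B)\Big(\frac{5m}{m_0}\Big)^{d-1}\le c_1m\Big(\frac m{m_0}\Big)^{d-1}\frac{\|f\|^2}{\omega(\delta)} .
$$
Apply Lemma 2.1 to the multiplier $\theta\mathbf 1_S$, with $0\le\theta\le1$, and then use (4.1). This gives
$$
\Delta_n(\varepsilon)\ge\frac{(2/3)^dL}m\bigg\{E_0-2-(1+\varepsilon)\Big[E_0-\theta E_1+\frac{c_1\theta^2m(m/m_0)^{d-1}}{n\,\omega(\delta)}\Big]\bigg\}.\tag{4.9}
$$

**Choice of the parameters.** Let $\delta\to0$ along a sequence attaining the upper limit $\omega^*$, and take $n=\lfloor\log(1/\delta)/\log m\rfloor-5$. For fixed $m$, we have $n\to\infty$ and $n\omega(\delta)\to\omega^*/\log m$.

If $\omega^*=\infty$, take $m_0=1$, $\theta=1$ and $m=\lceil3(\varepsilon+4)/2\rceil$. The square bracket in (4.9) tends to $1$. The expression in braces therefore tends to $E_0-3-\varepsilon\ge1$. This proves part 2, and also part 1 in this case.

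Under the assumption of part 3, the cone over a face shows that $\inf_{0<\delta\le1}\omega(\delta)>0$. For $d=1$ the face is an endpoint of $B$. We may then take $\delta=m^{-n-5}$ for every $n$, and the same argument proves part 3.

If $0<\omega^*<\infty$, take $m$ even and $m_0=m/2$, so that $E_1\ge m/12$. Put
$$
\theta=\frac{\omega^*}{24\cdot2^{d-1}c_1\log m},
$$
and fix $m$ so large that $\theta\le1$ and $\theta m\ge96$. The limit of the square bracket is at most $E_0-\theta m/24\le E_0-4$. For $\varepsilon\le1/m$, the limit of the expression in braces is at least $2-\varepsilon m\ge1$. This completes the proof of part 1. ∎

Note that $\omega^*<\infty$ forces $d\ge2$, and that $\Delta_n(0)\le\Delta_n(\varepsilon)+\varepsilon L$. Theorems 3.2 and 4.2 therefore yield the following classification, which contains (1.3).

**Corollary 4.2.** *For every kernel satisfying Assumption (K), exactly one of the following holds.*

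1. *$\omega^*=0$. Then $\Delta_n(0)\to0$, and $\Delta_n(\varepsilon)=O(L/n)$ for every fixed $\varepsilon>0$.*
2. *$0<\omega^*<\infty$. Then $\Delta_n(\varepsilon)=O(L/n)$ for large $\varepsilon$, but $\Delta_n(\varepsilon)\not\to0$ for small $\varepsilon$.*
3. *$\omega^*=\infty$. Then $\Delta_n(\varepsilon)\not\to0$ for every $\varepsilon\ge0$.*

We do not determine the exact rate of $\Delta_n(0)$ in case 1 when $B$ is not curved, nor the critical leading constant in case 2.

## 5. Application to particular kernels

Let $d\ge2$ and let $B$ be the Euclidean ball. This covers the Gaussian, spherical Epanechnikov and Pinsker kernels. By Lemma 2.1, $R_n^*(p)$ is then the smallest risk of a kernel estimator with an arbitrary radial kernel in $L_2(\mathbb R^d)$. Write $\hat p_{n,h,K'}$ for the estimator with kernel $K'$ and bandwidth $h$. Theorem 3.1 gives the following.

**Corollary 5.1.** *Let $d\ge2$, let $B$ be the Euclidean ball and let $\tau=1/\log n$. For $n\ge n_0(d)$ and every $p\in\mathcal P_0$,*
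$$
R_n(\tilde p_\tau,p)\le\Big(1+\frac5{\log n}\Big)\inf_{K'\in L_2\ \mathrm{radial}}\ \inf_{h>0}R_n(\hat p_{n,h,K'},p)+C(d)\frac{L(\log n)^{2/(d-1)}}n .
$$

For radial kernels in dimension $d\ge2$, this strengthens the oracle in (1.1) and reduces the remainder. The infimum includes all Pinsker kernels. Hence the sharp adaptive upper bound of Rigollet and Tsybakov (2007, Corollary 6.3), for Sobolev classes of smoothness greater than $d/2$, also holds for $\tilde p_\tau$. No grid of bandwidths or smoothness values is needed.

The stronger oracle can gain a power of $n$. Take $m=\lceil n^{1/d}\rceil$ and
$$
p(x)=f_0(x)(1+\cos mx_1).
$$
Its spectrum lies in a fixed ball together with a shell of bounded width around radius $m$. So $R_n^*(p)\le Cm^{d-1}/n$, and the aggregate of Corollary 5.1 has risk $O(n^{-1/d})$.

Now let $w$ be any nonincreasing radial multiplier with values in $[0,1]$. If $w(m-\frac12)\le\frac12$, its squared bias is at least $\kappa/8$. Otherwise its variance is at least $(cm^d-\|p\|^2)/n$. For this sequence of densities, the risk of the best convex combination of Gaussian or Pinsker kernel estimators thus stays bounded away from zero.

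Consider next the product kernels in dimension $d\ge2$ with
$$
\mathcal F[K](t)=\exp\Big(-\sum_{i=1}^d|t_i|^q\Big),\qquad 1\le q<\infty .
$$
Here $B$ is the unit ball of $\ell_q$. For $q>1$, uniform convexity shows that caps of depth $\delta$ have diameter $O(\delta^{1/\max(2,q)})$. Hence $\omega^*=0$, and the linear oracle can be mimicked with leading constant one and a remainder tending to zero.

For $q=1$, which is the product Cauchy kernel, $B$ is a polytope. The same is true for the product sinc kernel, where $B$ is a cube. By Theorem 4.2, these two kernels admit no oracle inequality with a vanishing remainder, in any dimension and with any leading constant.

Finally, all three cases of Corollary 4.2 occur for smooth, strictly convex balls. Let $d=2$, $b>0$ and $g(s)=\exp(-|s|^{-b})$. Take a smooth symmetric $B$ whose boundary is $t_2=\pm(1-g(t_1))$ near $(0,\pm1)$ and has positive curvature elsewhere. The horizontal caps give $\omega(\delta)\ge c(\log\frac1\delta)^{-1/b}$ for small $\delta$.

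Conversely, suppose that a cap near $(0,\pm1)$ projects onto an interval of length $\ell$ of the first axis. This interval contains a subinterval of length $\ell/4$ on which $|t_1|\ge\ell/4$. Therefore $\delta\ge c\ell^2g''(\ell/4)$, which gives $\ell\le C(\log\frac1\delta)^{-1/b}$. Caps away from $(0,\pm1)$ have diameter $O(\sqrt\delta)$. Thus
$$
\omega(\delta)\asymp\Big(\log\frac1\delta\Big)^{-1/b},
$$
and cases 1, 2 and 3 correspond to $b<1$, $b=1$ and $b>1$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21**, 1494–1542.

Bernacchia, A. and Pigolotti, S. (2011). Self-consistent method for density estimation. *J. R. Stat. Soc. Ser. B* **73**, 407–422.

Bruna, J., Nagel, A. and Wainger, S. (1988). Convex hypersurfaces and Fourier transforms. *Ann. of Math.* **127**, 333–365.

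Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247–282.

Chernova, O., Lavancier, F. and Rochet, P. (2018). Averaging of density kernel estimators. arXiv:1802.09370.

Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36**, 1127–1155.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

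Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* **79**, 298–335.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. Birkhäuser. arXiv:1511.02112.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12**, 351–370.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280. arXiv:math/0605292.

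Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.
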